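# Qualitative Multi-Agent Planning Is NEXP-Complete with Deterministic Transitions, Noisy Sensors, and Three Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon planning in flat qualitative decentralized POMDPs (QDec-POMDPs) is NEXP-complete, and it has been suggested that deterministic transitions might make it easier. We show that it stays NEXP-complete with deterministic transitions, three initial states, and two agents with binary actions and independent noisy binary sensors. With independent sensors and two initial states, the deterministic problem is NL-complete. More generally, for deterministic transitions we prove a dichotomy. Every fixed choice of independent sensor types and of a bound on the number of initial states gives a problem that is NL-complete or NEXP-complete, and an explicit inequality tells which. The hard cases become 2-NEXP-complete for binary horizons and undecidable for unbounded horizons, while the easy cases stay in NL. We also find the exact number of initial states at which hardness begins under joint observability and under correlated sensor noise.

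## Introduction

Teams of agents often have reliable actuators and unreliable sensors. Consider two robots looking for a package that lies in one of three rooms. Their movements are predictable, and each carries its own detector, which sometimes gives an arbitrary reading. For a single robot this is a simple problem. It never has more than three hypotheses to consider, and sensing can only eliminate them. We ask whether the same is true for a team.

Brafman, Shani, and Zilberstein (2013) introduced the QDec-POMDP model for tasks in which a team must guarantee a goal. Their main theorem states that the problem is NEXP-complete for two or more agents when the horizon is at most the number of states, even if the joint observation determines the state. The proof adapts that of Bernstein et al. (2002) and uses nondeterministic transitions to generate hidden choices. They left open whether deterministic transitions lower the complexity.

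Deterministic single-agent models were analyzed by Littman (1996) and Bonet (2009). Besse and Chaib-draa (2009) combined deterministic transitions with noisy observations, and You et al. (2026) gave solvers for fully deterministic Dec-POMDPs. Other restrictions on decentralized models were classified by Goldman and Zilberstein (2004) and by Allen and Zilberstein (2009). Undecidability of unrestricted team games goes back to Peterson and Reif (1979). When sensor noise is *correlated*, hardness can be expected even with deterministic transitions. The sensors can hand the agents the two ends of an edge in a product of digraphs, and the homomorphism problem for such products is NEXP-complete (ten Cate and Dalmau 2012, building on Willard 2010). To our knowledge, no earlier hardness result combines deterministic transitions, *independent* sensors, and a bounded number of initial states.

We prove NEXP-hardness under all three restrictions, with three initial states, and show that three is optimal. The reason is that a team can be forced to create its own uncertainty. An agent that must act on a noisy reading writes that reading into the state, which gives its partner more hypotheses to consider. The partner can then be forced to act on more readings of its own. With two initial states this process cannot begin, and with three it can grow without bound. We determine exactly when it does so, for every choice of independent sensor types.

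We first define the model and two parameters of a sensor. Next, we describe the team's knowledge by belief structures, using the epistemic models and homomorphisms of Berwanger, Kaiser, and Puchala (2011). We then prove the upper bound, the lower bound, and the resulting dichotomy. Finally, we treat joint observability and correlated sensors.

## Model Definition

We use the flat model of Brafman, Shani, and Zilberstein (2013). All functions are given by tables, and the number $m\ge2$ of agents is fixed.

**Definition 1.** *A QDec-POMDP consists of:*

- *a finite state set $S$, with initial states $b_0\subseteq S$ and goal states $G\subseteq S$;*
- *finite action and observation sets $A_i,\Omega_i$ for each agent $i$, with products $\vec A,\vec\Omega$;*
- *a nonempty set $\delta(s,\vec a)\subseteq S$ of successors for each state and joint action;*
- *a nonempty set $\omega(\vec a,s)\subseteq\vec\Omega$ of joint observations that may occur when $\vec a$ leads to $s$.*

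*It is a QDec-MDP if the joint observation determines the state just reached.*

A policy maps an agent's own observation history to an action. A joint policy is a *solution* for horizon $T$ if every run from $b_0$ is in $G$ after $T$ steps. We study the existence of a solution in three regimes:

- the *short* horizon, where $T\le|S|$, as in the original theorem;
- the *binary* horizon, where $T$ is any integer written in binary;
- the *unbounded* horizon, where we ask whether some $T$ admits a solution.

We call a class of models **easy** if all three problems are NL-complete. We call it **hard** if they are NEXP-complete, 2-NEXP-complete, and undecidable, respectively. One can guess a joint policy and check all its runs in time exponential in $T$ times the model size. Thus membership in NEXP and 2-NEXP always holds. Every class below is also NL-hard, since one agent can follow a path in a given graph from a known initial vertex.

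**Definition 2.** *Transitions are deterministic if every $\delta(s,\vec a)$ is a single state. Sensors are independent if $\omega(\vec a,s)=\prod_i\omega_i(\vec a,s)$. A sensor type is a nonempty family $F$ of nonempty subsets of a finite alphabet. Agent $i$ has type $F$ if every $\omega_i(\vec a,s)$ belongs to $F$. Its sensor is exact if all these sets are singletons.*

From now on, all transitions are deterministic.

A *labeling* of a finite set $C$ is a map $E:C\to F$. The *trace* of an observation $o$ is $\{w\in C:o\in E(w)\}$. A *view* is a trace that is maximal under inclusion. The views cover $C$, and none contains another. We write $[d]=\{1,\dots,d\}$.

**Definition 3.** *Let $h(F)$ be the least size of a nonempty subfamily of $F$ whose intersection graph is connected and whose members have no common element. If there is none, let $h(F)=\infty$. Define recursively*

$$g_F(d)=\max\Big\{d,\ \max_E\sum_{X\text{ a view of }E}g_F(|X|)\Big\},$$

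*where $E$ ranges over the labelings of $[d]$ for which $[d]$ itself is not a view.*

The number $h(F)$ is a variant of the Helly number, and it is always at least 3. Informally, $g_F(d)$ counts the hypotheses that one agent can be forced to create from $d$ initial ones. Since there are at most $2^d$ views, induction gives $g_F(d)\le2^{d^2}$.

**Example 1.** The noisy binary sensor $\{\{0\},\{1\},\{0,1\}\}$ has $h=3$ and $g(d)=2^{d-1}$. For $r\ge3$, the elimination sensor $\{[r]\setminus\{j\}:j\in[r]\}$ has $h=r$. Exact sensors have $h=\infty$. So does the sensor $\{\{0\},\{0,1\}\}$, which has only false negatives.

**Lemma 1.** *If a labeling uses fewer than $h(F)$ distinct sets, its views are pairwise disjoint. In particular, $g_F(d)=d$ for $d<h(F)$.*

*Proof.* Suppose distinct views $X,Y$ intersect. The labels on $X\cup Y$ form a connected family of fewer than $h(F)$ sets, so they have a common element. Its trace contains $X\cup Y$, contradicting maximality. The second claim follows by induction on $d$. □

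**Definition 4.** *For fixed types $F_1,\dots,F_m$ and fixed $k\ge1$, let $\mathcal D(F_1,\dots,F_m;k)$ be the class of models with deterministic transitions, independent sensors of these types, and $|b_0|\le k$. We write $h_i=h(F_i)$ and $g_i=g_{F_i}$, and number the agents so that $h_1\le\dots\le h_m$.*

## Belief Structures

A *frame* is a finite set of *worlds* with an equivalence relation $\sim_i$ for each agent. A *class* of agent $i$ is an equivalence class of $\sim_i$. A *structure* $M$ is a frame with a state $\sigma(w)$ for each world $w$. A *decision rule* $\rho$ assigns a joint action to each world, so that the action of agent $i$ is constant on each of its classes.

Put $s_w=\delta(\sigma(w),\rho(w))$. The *successor* $M[\rho]$ has a world $(w,\vec o)$, with state $s_w$, for each $\vec o\in\omega(\rho(w),s_w)$. In it, $(w,\vec o)\sim_i(w',\vec o\,')$ iff $w\sim_iw'$ and $o_i=o'_i$.

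A structure is *0-solvable* if all its states are in $G$. It is *$(t+1)$-solvable* if it has a $t$-solvable successor.

Let $K_k$ be the frame with $k$ worlds and one class per agent. For $k\ge|b_0|$, the initial structure $M_0$ maps $K_k$ onto $b_0$. After $t$ steps, the worlds represent the runs of length $t$ and the classes represent observation histories. Hence a solution for horizon $T$ exists iff $M_0$ is $T$-solvable.

### Pruned Successors

With independent sensors, an agent may always act as if it had received a less informative observation. To express this, label each class of agent $i$ by $w\mapsto\omega_i(\rho(w),s_w)$. The *pruned successor* $M\langle\rho\rangle$ has the worlds $(w,X_1,\dots,X_m)$, where each $X_i$ is a view of agent $i$ that contains $w$. Such a world has state $s_w$. Two of them are equivalent for agent $i$ iff they have the same $X_i$.

**Lemma 2.** *If the observation sets used in this step are products, then for every $t$, $M[\rho]$ is $t$-solvable iff $M\langle\rho\rangle$ is.*

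*Proof.* A *homomorphism* $f:N\to N'$ is a map on worlds that preserves states and each $\sim_i$. If one exists and $N'$ is $t$-solvable, then so is $N$. This is clear for $t=0$. For the induction step, a rule $\rho'$ on $N'$ gives the rule $\rho'\circ f$ on $N$, and $(w,\vec o)\mapsto(f(w),\vec o)$ is a homomorphism between the successors.

It remains to give homomorphisms in both directions. For each class of agent $i$ and each $o_i$, fix a view containing the trace of $o_i$. Replacing observations by these views maps $M[\rho]$ to $M\langle\rho\rangle$. Conversely, for each view fix an observation whose trace is that view. Replacing views by these observations maps $M\langle\rho\rangle$ to $M[\rho]$, because the product form makes the resulting joint observation possible. □

## Complexity with Independent Sensors

We now show that the complexity of $\mathcal D(F_1,\dots,F_m;k)$ depends only on whether $g_1(k)$ reaches $h_2$.

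### Bounded Uncertainty

**Lemma 3.** *Consider a class of models with independent sensors. Suppose every structure obtained from $M_0$ by repeated pruned successors has at most $B$ worlds, for a constant $B$. Then all three problems are in NL.*

*Proof.* A structure with at most $B$ worlds and a rule on it take logarithmic space. The pruned successor can be computed in that space by scanning the observations and recording their traces. By Lemma 2, we seek a walk of length $T$ from $M_0$ to a 0-solvable structure, in a graph with polynomially many vertices, say $V$. This is in NL for unbounded horizons and for polynomially bounded $T$.

Let $T\ge V$ be given in binary. We claim that the walk exists iff, for some vertex $v$ and some $1\le c\le V$, there are:

- a closed walk of length $c$ at $v$, and
- a walk from $M_0$ through $v$ to a 0-solvable structure, whose length $\ell$ satisfies $\ell\le\min(T,2Vc)$ and $\ell\equiv T\pmod c$.

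Given these, repeat the closed walk to reach length $T$. Conversely, a walk of length $T$ contains a cycle of some length $c\le V$ through some vertex $v$. Take a shortest walk to a 0-solvable structure that visits $v$ and has length congruent to $T$. It never repeats a triple consisting of a vertex, a length modulo $c$, and a bit recording whether $v$ has been visited. So it satisfies the bound. Both conditions can be checked in NL. □

**Theorem 1.** *If $g_1(k)<h_2$, then $\mathcal D(F_1,\dots,F_m;k)$ is easy.*

*Proof.* Let $\Phi(M)=\sum_C g_1(|C|)$, where $C$ ranges over the classes of agent 1. Then $M$ has at most $\Phi(M)$ worlds, and $\Phi(M_0)=g_1(k)$.

Suppose $\Phi(M)\le g_1(k)$. Every class of an agent $i\ge2$ has fewer than $h_i$ worlds, so its views are disjoint by Lemma 1. Therefore the class of agent 1 in $M\langle\rho\rangle$ that corresponds to a view $X$ has exactly $|X|$ worlds. For each class $C$ of agent 1 in $M$, its views satisfy $\sum_Xg_1(|X|)\le g_1(|C|)$. This is trivial if $C$ is itself a view, and follows from Definition 3 otherwise.

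Hence $\Phi(M\langle\rho\rangle)\le\Phi(M)$, and Lemma 3 applies with $B=g_1(k)$. □

### Growing Uncertainty

In this subsection and the next, $h=h_2$ is finite and $c=2h-1$. Only agents 1 and 2 take part, so frames have two relations. We use two operations on frames.

- A *restriction* keeps a subset of the worlds.
- A *split* for agent $i$ labels the worlds by members of $F_i$. It replaces each world $w$ by a copy $(w,X)$ for every view $X\ni w$ of its class. Agent $i$ distinguishes copies exactly when their views differ. For the other agent, copies are equivalent exactly when their originals were.

A class with a constant label is unchanged, so we may split one class at a time. We write $K\vdash K'$ if finitely many operations turn $K$ into a frame isomorphic to $K'$.

The *grid* $\Gamma_{p,q}$ has worlds $[p]\times[q]$. Agent 1 knows exactly the first coordinate, and agent 2 knows exactly the second. Our aim is to derive arbitrarily large grids.

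**Lemma 4.** *Let $C$ be a class of agent $i\in\{1,2\}$ in a frame $K$.*

*(a) If $|C|\ge h$ and $e,e'\in C$ are distinct, a split and a restriction can replace $C$ by two classes, which are copies of $C\setminus\{e\}$ and $C\setminus\{e'\}$. We call this a fork at $e,e'$.*

*(b) If $P\subseteq C$, $r\ge1$, and $|C|\ge r-1+\max(h,|P|+2)$, then $K\vdash P\times[2^r]$. In this frame agent $i$ knows exactly the second coordinate, and the other agent's relation is inherited from $P$.*

*Proof.* (a) Take a connected family $E_1,\dots,E_{h_i}$ in $F_i$ with empty intersection. Number it so that $E_1$ and $E_2$ are leaves of a spanning tree of its intersection graph. Removing either one leaves a smaller connected family, which therefore has a common element.

Label $e$ by $E_1$ and $e'$ by $E_2$. Label the remaining worlds of $C$ by $E_3,\dots,E_{h_i}$, using each at least once. Then $C\setminus\{e\}$ and $C\setminus\{e'\}$ are traces and $C$ is not, so both are views. Split, and discard any other views of $C$.

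(b) Perform $r$ rounds. In each round, fork every class descended from $C$ at two worlds outside its copy of $P$. Each round reduces the class size by one, so the size bound makes all these forks possible. Finally, restrict to the $2^r$ copies of $P$. □

**Lemma 5.** *(a) If $K$ has a class with at least $c$ worlds, then $K\vdash\Gamma_{n,n}$ for every $n$.*

*(b) If $g_1(k)\ge h$, then $K_k\vdash\Gamma_{n,n}$ for every $n$.*

*Proof.* (a) Let the class have $d\ge2h-1\ge5$ worlds. Apply Lemma 4(b) with $|P|=1$ and $r=d-h+1$. The result is $\Gamma_{D,1}$ or $\Gamma_{1,D}$, where

$$D=2^{d-h+1}\ge2^{(d+1)/2}>d.$$

This frame has a class of size $D$, so by repetition we can make $D$ arbitrarily large. One agent then has a single class, all of whose worlds the other agent distinguishes. Apply Lemma 4(b) with $|P|=r=n$, and restrict to $\Gamma_{n,n}$.

(b) By (a), it suffices to derive a class with at least $2h-1$ worlds.

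*Case $h=3$.* Here $h_1=3$, and $k\ge3$ by Lemma 1. Restrict to three worlds and fork for agent 1. This gives four worlds, which form one class of agent 2 and two classes $\{p,p'\}$, $\{e,e'\}$ of agent 1.

Fork the class of agent 2 at $e,e'$, obtaining copies of $\{p,p',e\}$ and $\{p,p',e'\}$. Fork the first at $p',e$ and the second at $p',e'$. The classes of agent 2 are now copies of

$$\{p,p'\},\quad\{p,e\},\quad\{p,p'\},\quad\{p,e'\}.$$

The four copies of $p$ and the two copies of $p'$ form a class of agent 1 of size $6\ge2h-1$.

*Case $h\ge4$.* By induction on $d$ and Definition 3, splits for agent 1 can turn any of its classes of size $d$ into $g_1(d)$ worlds. Apply such splits to $K_k$, and stop as soon as there are at least $h$ worlds. They form a single class of agent 2.

Agent 1 now has a class with at least two worlds. This is clear if no split was made. Otherwise the last split increased the number of worlds, so two of its views overlap. Neither contains the other, so both have at least two elements.

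Take a connected family $E_1,\dots,E_h$ in $F_2$ with empty intersection. Its intersection graph is complete, since otherwise it would contain an induced path on three vertices and we would have $h=3$. So any $h-1$ of the sets are connected and have a common element.

Label the worlds by these sets, using each at least once, and split for agent 2. There are $h$ views, each omitting the worlds with one label. Every world therefore gets $h-1$ copies, and agent 1 obtains a class with at least $2h-2$ worlds. Lemma 4(b), with $|P|=1$ and $r=h-1$, now gives a class of size $2^{h-1}\ge2h-1$. □

### Reduction from Tiling

We next force the agents to carry out these operations. Our models have two absorbing states, *win* and *lose*, with $G=\{\textit{win}\}$. A structure containing *lose* is never solvable. Worlds in *win* may be deleted without affecting $t$-solvability, because any rule on the remaining worlds extends to them and all their descendants stay in *win*.

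Fix an *idle* set $D_i\in F_i$ for each agent. Unless we say otherwise, $\omega_i=D_i$ and actions are ignored. When an agent is asked for an action of a certain kind, any other action leads to *lose*.

The other states consist of a *stage*, a *register* value, and a world of the frame belonging to that stage. Each step of the construction has its own stage, which we omit from the notation. Let $N$ be a structure whose states are register values. Then $N\times K$ has the worlds $(\nu,w)$, componentwise equivalence relations, and the states $(\sigma(\nu),w)$.

**Lemma 6.** *If $K\vdash K'$, there is a block of $\ell$ deterministic steps, with independent sensors of the given types, such that for all $N$ and $t$, the structure $N\times K$ at its entry is $(\ell+t)$-solvable iff $N\times K'$ at its exit is $t$-solvable.*

*Proof.* It suffices to implement one operation. A restriction takes one step, which sends the discarded worlds to *win*.

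A split for agent $i$ with labeling $E$ takes two steps. The first keeps the register value $q$ and the world $w$, and gives agent $i$ an observation from $E(w)$. The views of a class $B\times C$ are the sets $B\times X$, where $X$ is a view of $C$. So the pruned successor has the frame of $N\times K'$, although its states do not yet record $X$.

In the second step agent $i$ names a set $Y$ of worlds of $K$. If $Y$ is a view of the class of $w$ and $w\in Y$, the next state is $(q,(w,Y))$. Otherwise it is *lose*. On the class corresponding to $B\times X$, the agent must name one view that contains every world of $X$. By maximality, this view is $X$. Thus *lose* can be avoided, and every rule that avoids it leads to $N\times K'$. □

Forcing an agent to report what it has seen is related to the echo phase of Bernstein et al. (2002). The tile tests below also follow that paper. The requirement that both agents stop together is a consensus condition in the sense of Berwanger and Mathew (2014).

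**Theorem 2.** *If $g_1(k)\ge h_2$, then $\mathcal D(F_1,\dots,F_m;k)$ is hard, even with two actions per agent.*

*Proof.* We use the standard encoding of computations by tilings (van Emde Boas 1997). Let $Z$ be a nondeterministic Turing machine with a one-way infinite tape, initially blank, whose head moves at every step. Write tiles as (bottom, top, left, right), with $\cdot$ a neutral color. For tape symbols $\gamma$ and machine states $z$, the tiles are:

- $(\gamma,\gamma,\cdot,\cdot)$, and $(z\gamma,\gamma,\cdot,\cdot)$ if $z$ is accepting;
- $(z\gamma,\gamma',\cdot,z'R)$ for each right move $z\gamma\to z'\gamma'$, and $(z\gamma,\gamma',z'L,\cdot)$ for each left move;
- $(\gamma,z\gamma,zR,\cdot)$ and $(\gamma,z\gamma,\cdot,zL)$.

In a *tiling* of a square, adjacent sides match and the left and right borders are neutral. The bottom border spells the initial configuration, and the top border contains no machine state. A row with one head below it performs one move or removes an accepting head. A row with no head below it copies the tape. Hence the square of side $2^j$ has a tiling iff $Z$ can accept in fewer than $2^j$ steps.

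For $u,v\in\{0,1,2,3\}$, define the *shift* $\theta(u,v)$ by $\theta(1,1)=(1,0)$, $\theta(2,2)=(0,1)$, and $\theta(u,v)=(0,0)$ otherwise. Let $N_j$ be the structure with worlds

$$(u,v,x,y),\qquad x,y\in(\mathbb Z/2^j\mathbb Z)^2,\quad y=x+\theta(u,v).$$

Agent 1 knows exactly $(u,x)$, and agent 2 knows exactly $(v,y)$. The register holds $u$, $v$, and four flags. For each coordinate of $x$, the flags say whether its $j$ bits are all 0 and whether they are all 1. For $j=0$ all flags are true and the frame is $\Gamma_{4,4}$.

Put $\Gamma=\Gamma_{c,c}$. The model runs the first phase below once and then repeats the other three in rounds. We describe round $j\ge1$, which begins at $N_{j-1}\times\Gamma$.

**Start Phase** By Lemma 5(b), $K_k\vdash\Gamma_{4c,4c}\cong\Gamma_{4,4}\times\Gamma$. Lemma 6 implements this derivation, and its $k$ entry states form $b_0$. Reading the first factor as $(u,v)$, we obtain $N_0\times\Gamma$.

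**Grow Phase** By Lemma 5(a), $\Gamma\vdash\Gamma_{4,4}\times\Gamma$. Lemma 6 turns $N_{j-1}\times\Gamma$ into $N_{j-1}\times\Gamma_{4,4}\times\Gamma$. We read the new factor as two vectors $\alpha,\beta\in\{0,1\}^2$, known to agents 1 and 2 respectively.

**Filter Phase** In one step, the system tests whether

$$y+2^{j-1}\beta\equiv x+2^{j-1}\alpha+\theta(u,v)\pmod{2^j},$$

where the coordinates of $x$ and $y$ are taken in $\{0,\dots,2^{j-1}-1\}$. In each coordinate, this says that $\alpha$ and $\beta$ differ exactly when the shift is 1 and the bits of $x$ are all 1. So the test needs only $\alpha$, $\beta$, and the register. If it fails, the system moves to *win*. Otherwise it updates the flags and drops $\alpha,\beta$ from the state. The remaining structure is $N_j\times\Gamma$.

**Answer Phase** Each agent either waits or names a tile. If both wait, the next round begins. If exactly one waits, the system moves to *lose*. If both name tiles, it moves to *win* when the following tests pass, and to *lose* otherwise.

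1. The tile of agent 1 meets the border conditions at $x$.
2. If the shift is $(0,0)$, the tiles are equal.
3. If the shift is $(1,0)$ and $x$ is not in the last column, the second tile fits to the right of the first.
4. If the shift is $(0,1)$ and $x$ is not in the last row, the second tile fits above the first.

These tests depend only on the register and the actions. The same states can therefore serve in every round.

We claim that $N_j\times\Gamma$ is connected under $\sim_1\cup\sim_2$. In $N_j$ we have

$$(u,v,x,y)\sim_1(u,0,x,x)\sim_2(0,0,x,x),$$

and symmetrically $(u,v,x,y)$ is linked to $(0,0,y,y)$. The two nonzero shifts then link all worlds of the form $(0,0,x,x)$. The grid $\Gamma$ is also connected, and in a product we may move in one factor at a time.

In the Answer Phase, a rule that avoids *lose* makes the two agents agree, at every world, on whether to wait. By connectivity, they wait everywhere or name tiles everywhere. In the latter case, fix a world of $\Gamma$ and let $f_1(u,x)$ and $f_2(v,y)$ be the tiles named. Test 2 gives

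$$f_1(u,x)=f_2(0,x)=f_1(0,x)=f_2(v,x).$$

By the other tests, this common function of $x$ is a tiling of side $2^j$. Conversely, any such tiling gives a rule that passes all tests.

Let $\ell_0$ and $\ell$ be the constant lengths of the Start Phase and of one round. A solution for horizon $\ell_0+n\ell$ exists iff some square of side $2^j$ with $1\le j\le n$ has a tiling. This holds iff $Z$ can accept in fewer than $2^n$ steps. Since *win* is absorbing, some horizon admits a solution iff $Z$ can accept at all. The model is computable from $Z$ in polynomial time.

To obtain binary actions, encode all action sets surjectively by strings of $b=\lceil\log_2\max_i|A_i|\rceil$ bits. Replace each step by $b$ steps. The intermediate states store the bits received so far from agents 1 and 2, have idle sensors, and are not goals. The model stays polynomial in size. An old solution for horizon $T$ gives a new one for $bT$ by ignoring the intermediate observations. A new solution must have a horizon of the form $bT$, and it gives an old one by fixing each intermediate observation to a chosen element of $D_i$.

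Finally, given an input to a language in NEXP or 2-NEXP, let $Z$ write that input and run the machine for the language. For NEXP a polynomial $n$ suffices, and we add unreachable states to make the horizon short. For 2-NEXP an exponential $n$ suffices, so the horizon has polynomially many bits. The unbounded case is a reduction from the halting problem. □

**Corollary 1.** *The class $\mathcal D(F_1,\dots,F_m;k)$ is easy if $g_1(k)<h_2$ and hard otherwise. If all agents have the same type $F$, it is easy for $k<h(F)$ and hard for $k\ge h(F)$.*

The second statement uses Lemma 1 and $g_F(k)\ge k$. By Example 1, every integer $r\ge3$ is the threshold of some sensor type. For one noisy binary sensor paired with one elimination sensor on $r$ symbols, the threshold is $1+\lceil\log_2r\rceil$.

**Corollary 2.** *For every fixed $m\ge2$, QDec-POMDPs with deterministic transitions and independent sensors are:*

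1. *hard with three initial states, two actions per agent, and two observations per agent;*
2. *easy with at most two initial states;*
3. *easy with any fixed number of initial states, if all sensors but one are exact.*

*In 2 and 3 the observation sets may be part of the input.*

*Proof.* For 1, use noisy binary sensors. In 2 we have $g_1(k)\le2<h_2$, and in 3 we have $h_2=\infty$. In both cases the proof of Theorem 1 bounds the number of worlds by $2^{k^2}$, whatever the observation sets are. So Lemma 3 applies. □

If all sensors are exact, successors never add worlds. The short-horizon problem is then in NP for arbitrary $b_0$, since we can guess $T$ rules on $|b_0|$ worlds. Thus deterministic transitions do lower the complexity when sensing is exact, but not in the model as originally defined.

Part 1 also carries over to Dec-POMDPs. Put uniform distributions on $b_0$ and on each observation set. A joint policy is then a solution iff it is in $G$ at time $T$ with probability one.

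## Joint Observability and Correlated Sensors

The original completeness theorem covers QDec-MDPs too. We now find their threshold, with no restriction on the observation sets.

**Theorem 3.** *Two-agent QDec-MDPs with deterministic transitions, independent sensors, and $|b_0|\le k$ are easy for $k\le3$ and hard for $k\ge4$. With $m\ge3$ agents, they are easy for $k\le2$ and hard for $k\ge3$.*

*Proof.* For $m\ge3$, use Corollary 2 and let a third agent, whose actions are ignored, observe the state. Now let $m=2$.

*Three initial states.* We bound the number of worlds by six and apply Lemma 3. Call a structure *thin* if every class has at most two worlds. By Lemma 1, a pruned successor of a thin structure is thin and has the same size.

First consider any step from a three-world structure in which all views of one agent are singletons. If the other agent has a view of size three, the successor again has three worlds, all distinguished by the first agent. The same reasoning then applies to the next step. Otherwise, the other agent's views have size at most two. As none contains another, each world lies in at most two of them. The successor is then thin and has at most six worlds.

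Now consider the first step from $M_0$. Suppose two worlds reach the same state. From then on they share their states and classes, so every labeling uses at most two distinct sets. By Lemma 1, there are always three worlds.

Suppose instead that the three states reached are distinct. Join two worlds in a graph $H_i$ if their observation sets for agent $i$ intersect. By independence and joint observability, $H_1$ and $H_2$ share no edge. So one of them, say $H_2$, has at most one edge. If it has none, all views of agent 2 are singletons, which is the case treated above. If its edge is $\{w_1,w_2\}$, the views of agent 2 are $\{w_1,w_2\}$ and $\{w_3\}$. No view of agent 1 contains both $w_1$ and $w_2$. Hence each of them lies in exactly one view of agent 1, and $w_3$ lies in at most two. The successor is thin and has at most four worlds.

*Four initial states.* Give both agents the type consisting of all nonempty subsets of $[4]$, so that $h=3$ and $c=5$. In the first step, agent 2 observes which initial state holds, which yields $\Gamma_{1,4}$. Split for agent 1 with the labeling $w\mapsto[4]\setminus\{w\}$. Every class of either agent now has three worlds.

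Choose a class $C$ of agent 2. Its worlds lie in three different classes of agent 1. Fork each of those at its two worlds outside $C$. This doubles $C$ to six worlds, so Lemma 5(a) yields $\Gamma_{4c,4c}$. Use this as the Start Phase, and continue as in Theorem 2 without the conversion to binary actions.

In $\Gamma_{1,4}$, a world is determined by its two classes. Splits and restrictions preserve this property, so it holds in every frame we use. Append an exact *tag* to each agent's observation, consisting of the stage, the agent's class in the frame of that stage, and its part of the register. The part of agent 1 is $u$ and the flags, and the part of agent 2 is $v$. In initial, absorbing, and padding states, the tag is the name of the state. The two tags determine the state, so this is a QDec-MDP with independent sensors.

Until the run is absorbed, each agent can compute its tag from its own untagged history. The stage depends only on the time. After the first step, agent 1 has only one class and agent 2 has observed its class. After an agent's own split, its class is the view it named. In every other step, its old class determines its new one. Its part of the register is computed from its earlier classes.

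Hence a solution that uses tags can be simulated without them, with the same behavior up to absorption. Conversely, tags can be ignored. The reductions of Theorem 2 therefore remain correct. □

For completeness, we also settle the case of arbitrary sensors. Its lower bound is close in spirit to the product homomorphism result of ten Cate and Dalmau (2012).

**Theorem 4.** *For every fixed $m\ge2$, QDec-POMDPs and QDec-MDPs with deterministic transitions, arbitrary sensors, and $|b_0|\le k$ are easy for $k=1$ and hard for $k\ge2$.*

*Proof.* For $k=1$, the action sequence along any one run of a solution is itself a solution. So we may replace the sensors by constant exact ones and apply Corollary 2.

For $k=2$, associate the initial states with the relations $\{(x,x)\}$ and $\{(x,y):x<y\}$ on $[10]$. In the first step, agents 1 and 2 observe the two components of an arbitrary pair in the relation. In the second step each names a number in $[10]$, and the system moves to *lose* unless the named pair belongs to the same relation.

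To avoid *lose*, the agents must apply the same strictly increasing map $[10]\to[10]$, which is the identity. The system records the named pair if $x\le5<y$, and moves to *win* otherwise. This leaves $\Gamma_{5,5}$. We apply Lemma 5(a) with $h=3$ and continue as in Theorem 3.

In the first step the tag is just the stage. The joint observation still determines the state, because the two relations are disjoint. After the second step, an agent's class is the number it named, so the argument about tags is unchanged. □

Table 1: The least number of initial states at which planning with deterministic transitions is hard. Below it, the problem is easy.

| Sensors | QDec-POMDP, $m\ge2$ | QDec-MDP, $m=2$ | QDec-MDP, $m\ge3$ |
|---|---|---|---|
| Arbitrary | 2 | 2 | 2 |
| Independent | 3 | 4 | 3 |
| All but one exact | no fixed number | no fixed number | no fixed number |

## Conclusion

We showed that NEXP-completeness of flat qualitative multi-agent planning persists with deterministic transitions, independent binary sensors, binary actions, and three initial states. For deterministic transitions, we classified every fixed combination of independent sensor types and number of initial states. Each is either NL-complete or as hard as the unrestricted problem. The hard cases are those in which one agent can be forced to create enough hypotheses for a second agent's noise to matter.

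Two directions remain open. For correlated sensors we found the threshold but did not classify individual sensor types, and intermediate complexities may occur there. Our upper bounds also rely on the requirement that every run succeed. It would be useful to know which of the easy cases stay easy when the objective is to maximize the probability of success.
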